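# A round-trip condition for separation in partially nested linear quadratic networks with non-Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-horizon linear quadratic team on a network is considered. The agents exchange noisy local observations with fixed, possibly infinite, delays, and information travels at least as fast as the plant propagates. The cost is arbitrarily coupled. The noise is independent over time, with zero mean and finite variance, and need not be Gaussian. Two agents belong to the same *cluster* if a chain of unmeasured state couplings or noise dependencies joins them. It is shown that if the round-trip delay between any two agents of a cluster is one step, then the optimal strategy is linear in minimum mean squared error (MMSE) estimates, with Riccati gains that do not depend on the noise laws. The same gains applied to linear least mean squares (LLMS) estimates give the best linear strategy. This contains the major–minor control law of Afshari and Mahajan. Conversely, every network that violates the condition carries a system whose optimal strategy is not linear in any finite collection of iterated MMSE estimates of the initial states and noises, even with noise-dependent gains. For these networks, the worst-case relative loss from nesting at most $k$ estimates is determined exactly in terms of the condition number of the cost.

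## I. Introduction

Teams of vehicles or robots often exchange data over delayed links and use sensors whose errors are heavy-tailed or multimodal. For a single controller, the shape of the noise affects only the filter. The optimal action is a Riccati gain times the MMSE estimate of the state, and the best linear action is the same gain times the LLMS estimate [2]. We use the word *separation* for this form of solution, in which actions are linear in estimates and the gains do not depend on the noise laws.

With several controllers, separation is rare even for Gaussian noise. Linear strategies may be suboptimal [3] unless the information structure has a special property such as partial nestedness [4]. For state feedback, Riccati solutions are known on partial orders [5] and, through the work of Lamperski and Lessard [6], on general graphs with delays. The latter paper lists output feedback and correlated noise as limitations of its method, and points to aggregate delays of two or more steps as a source of difficulty.

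For output feedback with Gaussian noise or linear controllers, there are solutions for dynamically decoupled agents [7], asymmetric one-step delayed sharing [8], two nested agents [9], [10], and chains [11]. There are also structural results for multitrees [12] and a recent common-information dynamic program for a class of partially nested problems [13]. In [9]–[11], the estimation and control gains are coupled.

The closest result for non-Gaussian noise is due to Afshari and Mahajan [1]. They prove separation for a star in which a major agent measures its own state exactly and broadcasts it without delay. The minor agents have noisy observations and independent noises, and they neither communicate with nor drive one another. They ask whether their conclusions survive delayed sharing and coupling between minor agents.

We answer this question in the network model of [6], extended to noisy observations and dependent, non-Gaussian noise. What matters is whether one agent is driven by a part of another agent's state that the latter does not measure exactly. Such *hidden links*, together with noise dependencies, divide the agents into clusters. Our main results for a finite horizon are as follows.

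- If any two agents in a cluster have round-trip delay one, then separation holds for every system on the network, and we give the optimal strategy explicitly (Theorem 1). This condition places no restriction on delays between clusters. In [1] and [6], every cluster is a single agent.
- On every other network, there is a system for which no finite number of estimates, estimates of estimates, and so on, can be combined linearly into the optimal strategy (Theorem 2). This applies to the star of [1] as soon as the major agent's observation is allowed to be noisy.
- On those networks, the worst-case relative loss with $k$ nested estimates is exactly $\mathsf T_k\big(\frac{\kappa+1}{\kappa-1}\big)^{-2}$. Here $\mathsf T_k$ is the Chebyshev polynomial and $\kappa$ is the condition number of the cost as a function of the actions (Theorem 3).
- The same network condition characterizes separation for the best linear strategy (Theorem 4).

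Our proof of Theorem 1 follows the pattern of [1]: static reduction [4], orthogonal splitting, and completion of squares. The Riccati recursions are those of [6], written on the full state. The new step is to split along martingale differences within each cluster. For necessity, we embed a two-agent problem in an arbitrary violating network. Iterated expectations are familiar in the economics of dispersed information [14], [15]. The Chebyshev upper bound [16] and its extremal spectrum [17] are classical. Our contribution to Theorem 3 is that every violating network attains this bound in the limit, against all strategies built from $k$ nested estimates.

### A. Notation

$A_{ij}$ is the $(i,j)$-th block of $A$, and $\|z\|_\Delta^2=z^\top\Delta z$. Projections in $L^2$ act on random vectors coordinate by coordinate, so they commute with deterministic matrices. As in [1], let

$$
\begin{aligned}
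\mathcal G(S,A,B,R)&=(R+B^\top SB)^{-1}B^\top SA,\\
\mathcal R(S,A,B,Q,R)&=Q+A^\top SA-A^\top SB\,\mathcal G(S,A,B,R).
\end{aligned}
$$

## II. Model and Problem Formulation

### A. Problem formulation

*1) Network.* A network on a finite set $N$ of agents has three ingredients.

- **Delays** $d_{ij}\in\{0,1,2,\dots\}\cup\{\infty\}$ from agent $j$ to agent $i$, with
$$
d_{ii}=0,\qquad d_{il}\le d_{ij}+d_{jl},\qquad d_{ij}+d_{ji}\ge1\quad(i\ne j).\tag{1}
$$
The last condition excludes distinct agents who always have the same information.
- A set $\mathcal E$ of **hidden links** $j\to i$, each with $j\ne i$ and $d_{ij}\le1$.
- A partition of $N$ into **noise groups**.

Two agents are *adjacent* if they are joined by a hidden link in either direction or belong to the same noise group. The *clusters* are the connected components of this undirected graph. The *round-trip condition* is

$$
d_{ij}+d_{ji}=1\quad\text{for all distinct }i,j\text{ in the same cluster.}\tag{RT}
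$$

*2) System dynamics.* Agent $i$ has state $x_i(t)$, action $u_i(t)$ and observation $y_i(t)$. With these vectors stacked,

$$
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y_i(t)=C_{ii}x_i(t)+v_i(t).\tag{2}
$$

**Assumption 1.** $A_{ij}=0$ and $B_{ij}=0$ whenever $d_{ij}>1$. If $j\ne i$ and $j\to i$ is not a hidden link, then $A_{ij}=G_{ij}C_{jj}$ for some $G_{ij}$ with $G_{ij}v_j(t)=0$ almost surely for all $t$.

Thus, away from the hidden links, $A_{ij}x_j(t)=G_{ij}y_j(t)$. This holds, for example, if $A_{ij}=0$ or if agent $j$ measures its state exactly. Coupling through a noisy output $y_j$ is also covered, by appending $v_j(t)$ to the state.

**Assumption 2.** The *primitive* random vectors $x_K(1)$, $w_K(t)$ and $v_K(t)$, where $K$ ranges over the noise groups and $t$ over time, are mutually independent, with zero mean and finite variance.

No densities are assumed, and the laws may vary with time.

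*3) Information structure.* At time $t$, agent $i$ knows

$$
I_i(t)=\{y_j(s):s+d_{ij}\le t\}\cup\{u_j(s):s+d_{ij}\le t,\ s<t\}.\tag{3}
$$

*4) Admissible control strategies.* Agent $i$ chooses $u_i(t)=g_{i,t}(I_i(t))$. A *general* strategy has measurable laws $g_{i,t}$ and generates square-integrable actions. An *affine* strategy has affine laws. We identify strategies that generate the same actions almost surely.

*5) System performance and control objective.* For $Q,Q_T\succeq0$ and $R\succ0$, the cost is

$$
J=\mathbb E\Big[\sum_{t=1}^{T-1}\big(\|x(t)\|_Q^2+\|u(t)\|_R^2\big)+\|x(T)\|_{Q_T}^2\Big].\tag{4}
$$

A *system on the network* is any choice of dimensions, horizon, matrices and noise laws that satisfies these assumptions.

**Problem 1.** Minimize $J$ over general strategies.

**Problem 2.** Minimize $J$ over affine strategies.

### B. Roadmap of the solution approach

Section III treats both problems together. It removes the actions from the information structure and, under (RT), splits the cost into squares. Section IV solves Problem 1 under (RT) and then turns to the remaining networks. Section V treats Problem 2.

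## III. Preliminary Results

For a finite set $Y$ of random vectors, let $\langle Y\rangle$ denote the square-integrable functions of $Y$ in Problem 1, and the affine functions of $Y$ in Problem 2. Let $\mathsf P_Y$ be the orthogonal projection onto $\langle Y\rangle$. It gives the MMSE estimate in Problem 1 and the LLMS estimate in Problem 2. In both cases,

$$
(\zeta,Y)\text{ independent of }Z\quad\Longrightarrow\quad\mathsf P_{Y\cup Z}\,\zeta=\mathsf P_Y\zeta.\tag{5}
$$

### A. Static reduction

Let $\bar A$ be obtained from $A$ by keeping the diagonal blocks and the blocks on hidden links, and setting the others to zero. Define the control-free variables

$$
\xi(1)=x(1),\qquad\xi(t+1)=\bar A\xi(t)+w(t),\qquad\eta_i(t)=C_{ii}\xi_i(t)+v_i(t).\tag{6}
$$

The variables $\xi_i,\eta_i$ depend only on the primitive variables of the cluster of $i$. They are therefore independent across clusters. For $1\le t\le T-1$, put

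$$
I_i^{\mathrm s}(t)=\{\eta_j(s):s+d_{ij}\le t\},\qquad H_i(t)=\langle I_i^{\mathrm s}(t)\rangle .
$$

**Lemma 1.** $I_i^{\mathrm s}(t)$ is a linear function of $I_i(t)$, and this function does not depend on the strategy. For any fixed strategy, $I_i(t)$ is a measurable function of $I_i^{\mathrm s}(t)$, which is affine if the strategy is affine.

See Appendix A for the proof.

By Lemma 1, the admissible strategies generate exactly the Hilbert space $\mathcal U$ of vectors $u=(u(1),\dots,u(T-1))$ for which every coordinate of $u_i(t)$ lies in $H_i(t)$. Let $P$ be the orthogonal projection onto $\mathcal U$. It projects the block $(i,t)$ onto $H_i(t)$.

Write the stacked state as $x^\circ+\Gamma u$, where $x^\circ$ is the state under $u=0$, and let $\bar Q=\operatorname{diag}(Q,\dots,Q,Q_T)$. Then

$$
J(u)=J(0)+\mathbb E[u^\top Mu-2u^\top\chi],\tag{7}
$$

where $M=I\otimes R+\Gamma^\top\bar Q\Gamma\succ0$ and $\chi=-\Gamma^\top\bar Qx^\circ$. As in Radner's theory of quadratic teams [18], the projection theorem gives a unique minimizer $u^*\in\mathcal U$. It is characterized by

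$$
P(Mu^*-\chi)=0,\tag{8}
$$

and, with $J^*=J(u^*)$,

$$
J(u)-J^*=\mathbb E\|u-u^*\|_M^2\qquad(u\in\mathcal U).\tag{9}
$$

### B. Innovation based state and control splitting

Assume (RT) for the rest of this section. For agents $l,j$ in one cluster, write

$$
(l,\tau)\preceq(j,s)\quad\Longleftrightarrow\quad\tau+d_{jl}\le s .
$$

By (1), this is a partial order. By (RT), it is total: the relation holds whenever $\tau<s$, and at equal times one of $d_{jl},d_{lj}$ is zero. For $1\le s\le T-1$, define

$$
Y_j(s)=\{\eta_l(\tau):(l,\tau)\preceq(j,s)\},\qquad Y_j^-(s)=Y_j(s)\setminus\{\eta_j(s)\}.
$$

Thus $Y_j(s)$ is the part of $I_j^{\mathrm s}(s)$ that comes from the cluster of $j$. Let

$$
\Pi_j(s)=\mathsf P_{Y_j(s)}-\mathsf P_{Y_j^-(s)},\qquad\Pi_\perp=I-\sum_{j,s}\Pi_j(s),
$$

and define the *innovation*

$$
e_j(s)=\Pi_j(s)\,\xi(s).\tag{10}
$$

This is the change that $\eta_j(s)$ causes in the estimate of the cluster's control-free state. Its blocks outside the cluster are zero.

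**Lemma 2.** Under (RT), the following properties hold.

- **(P1)** The $\Pi_j(s)$ and $\Pi_\perp$ are orthogonal projections with mutually orthogonal ranges.
- **(P2)** The range of $\Pi_j(s)$ is contained in $H_i(t)$ if $s+d_{ij}\le t$. Otherwise, it is orthogonal to $H_i(t)$.
- **(P3)** $\Pi_j(s)w(t)=0$ for $t\ge s$.
- **(P4)** $\Pi_j(s)x(s)=e_j(s)$ under every admissible strategy.
- **(P5)** If $\zeta$ is linear in the primitive variables, then $\Pi_\perp\zeta$ is orthogonal to every $H_i(t)$.

See Appendix B for the proof. Property (P2) says that an agent either knows an innovation or has estimate zero for it.

### C. Completion of squares

Let $D$ be the larger of $1$ and the largest finite delay. For $0\le k\le D$, put $k^+=\min(k+1,D)$. Let $E_{j,k}$ consist of the block columns of the identity that correspond to the actions of the agents $\{i:d_{ij}\le k\}$. These are the agents who know an innovation of agent $j$ when it is $k$ steps old.

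Set $R_{j,k}=E_{j,k}^\top RE_{j,k}$ and $S_{j,k}(T)=Q_T$. For $t=T-1,\dots,1$, define

$$
\begin{aligned}
S_{j,k}(t)&=\mathcal R\big(S_{j,k^+}(t+1),A,BE_{j,k},Q,R_{j,k}\big),\\
L_{j,k}(t)&=E_{j,k}\,\mathcal G\big(S_{j,k^+}(t+1),A,BE_{j,k},R_{j,k}\big),\\
\Delta_{j,k}(t)&=R+B^\top S_{j,k^+}(t+1)B\succ0 .
\end{aligned}\tag{11}
$$

Also let $S^\circ(T)=Q_T$, $S^\circ(t)=Q+A^\top S^\circ(t+1)A$, and

$$
V=\sum_{j\in N}\sum_{s=1}^{T-1}\operatorname{Tr}\Big[\big(S^\circ(s)-S_{j,0}(s)\big)\operatorname{var}(e_j(s))\Big].\tag{12}
$$

**Lemma 3.** Under (RT), every $u\in\mathcal U$ satisfies

$$
\begin{aligned}
J(u)={}&J(0)-V+\mathbb E\|\Pi_\perp u\|_M^2\\
&+\sum_{j\in N}\sum_{s=1}^{T-1}\sum_{t=s}^{T-1}\mathbb E\big\|\Pi_j(s)u(t)+L_{j,k}(t)\Pi_j(s)x(t)\big\|^2_{\Delta_{j,k}(t)},
\end{aligned}\tag{13}
$$

where $k=\min(t-s,D)$ in each term.

*Proof.* By (P1), $J$ is the sum of the costs of the projected trajectories $(\Pi x,\Pi u)$, where $\Pi$ ranges over the $\Pi_j(s)$ and $\Pi_\perp$. We compare each of these costs with its value under $u=0$.

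For $\Pi=\Pi_\perp$, the difference is $\mathbb E\|\Pi_\perp u\|_M^2-2\,\mathbb E[u^\top\Pi_\perp\chi]$. The last term vanishes by (P5).

Now let $\Pi=\Pi_j(s)$. By (P2), $\Pi u(t)=0$ for $t<s$, so the cost before time $s$ is the same as under $u=0$. For $t\ge s$, (P2) shows that $\Pi u(t)$ takes values in the range of $E_{j,k}$. By (P3) and (P4),

$$
\Pi x(s)=e_j(s),\qquad\Pi x(t+1)=A\,\Pi x(t)+B\,\Pi u(t)\quad(t\ge s).\tag{14}
$$

For any vector $z$ and any $a$ in the range of $E_{j,k}$, the definitions (11) give

$$
\|z\|_Q^2+\|a\|_R^2+\|Az+Ba\|^2_{S_{j,k^+}(t+1)}=\|z\|^2_{S_{j,k}(t)}+\|a+L_{j,k}(t)z\|^2_{\Delta_{j,k}(t)} .
$$

Sum this identity along (14). The cost from time $s$ onward equals $\mathbb E\|e_j(s)\|^2_{S_{j,0}(s)}$ plus the squares indexed by $(j,s)$ in (13). Under $u=0$, it equals $\mathbb E\|e_j(s)\|^2_{S^\circ(s)}$. Adding the differences proves (13). ∎

## IV. Main Results for Problem 1

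In this section, $\mathsf P_Y=\mathbb E[\,\cdot\mid Y]$.

### A. The optimal control strategy

Let $z_{j,0}(t)=e_j(t)$. For $1\le k\le D$, let $z_{j,k}(1)=0$ and

$$
z_{j,k}(t+1)=\sum_{m:\,m^+=k}\big(A-BL_{j,m}(t)\big)z_{j,m}(t).\tag{15}
$$

The sum has the single term $m=k-1$ when $k<D$, and the two terms $m=D-1,D$ when $k=D$.

**Theorem 1.** Under Assumptions 1–2 and (RT), the unique optimal strategy of Problem 1 is

$$
u_i(t)=-\sum_{j\in N}\ \sum_{k:\,d_{ij}\le k\le D}[L_{j,k}(t)]_i\,z_{j,k}(t),\tag{16}
$$

where $[\,\cdot\,]_i$ denotes the $i$-th block row. The optimal cost is $J^*=J(0)-V$. Under this strategy,

$$
\mathbb E[x(t)\mid I_i(t)]=\sum_{j\in N}\ \sum_{k:\,d_{ij}\le k\le D}z_{j,k}(t).\tag{17}
$$

The gains do not depend on the noise laws or the observation matrices. The innovations do not depend on the cost or the strategy.

*Proof.* For each $(j,s)$, define $z_j^s(s)=e_j(s)$ and

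$$
z_j^s(t+1)=\big(A-BL_{j,k}(t)\big)z_j^s(t),\qquad k=\min(t-s,D).
$$

The coordinates of $z_j^s(t)$ lie in the range of $\Pi_j(s)$. By (15), $z_{j,k}(t)$ is the sum of $z_j^s(t)$ over those $s\le t$ with $\min(t-s,D)=k$. Since $[L_{j,k}(t)]_i=0$ when $d_{ij}>k$, equation (16) is equivalent to

$$
u(t)=-\sum_{j}\sum_{s\le t}L_{j,\min(t-s,D)}(t)\,z_j^s(t).
$$

The term $(j,s)$ contributes to $u_i(t)$ only if $s+d_{ij}\le t$. Hence $u\in\mathcal U$ by (P2).

By (P1), we have $\Pi_\perp u=0$ and $\Pi_j(s)u(t)=-L_{j,k}(t)z_j^s(t)$ for $t\ge s$. Induction in (14) then gives $\Pi_j(s)x(t)=z_j^s(t)$. All squares in (13) therefore vanish, so $u$ is optimal with cost $J(0)-V$. Uniqueness follows from (9).

Finally, $\Pi_\perp x(t)=\Pi_\perp x^\circ(t)$, which is orthogonal to $H_i(t)$ by (P5). By (P2), the projection of $x(t)$ onto $H_i(t)$ is the sum of the $z_j^s(t)$ with $s+d_{ij}\le t$. This is (17). ∎

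### B. Implementation of the optimal control strategy

*1) Computation of the gains.* The $|N|(D+1)$ recursions (11) are solved offline.

*2) Filtering.* Agent $i$ recovers $I_i^{\mathrm s}(t)$ from its data using the linear recursion (19) in Appendix A. It then runs one ordinary Bayesian filter for each cluster $K$ from which it receives data.

The prediction step uses (6) to turn the conditional law of $\xi_K(s-1)$ into that of $(\xi_K(s),\eta_K(s))$. The update step conditions on the $\eta_j(s)$, $j\in K$, one at a time in the order $\preceq$. The change in the mean of $\xi_K(s)$ at the step for agent $j$ is $e_j(s)$. If the $v_j(s)$ are independent with densities $\nu_{j,s}$, that step multiplies the law of $\xi_K(s)$ by $\nu_{j,s}(\eta_j(s)-C_{jj}\xi_j)$ and normalizes.

*3) Control.* At time $t$, agent $i$ obtains $e_j(t-d_{ij})$ and propagates it through $d_{ij}$ steps of (15). In this way it maintains $z_{j,k}(t)$ for $k\ge d_{ij}$ and applies (16).

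### C. The special case of major and minor agents

In [1], agent $0$ observes $y_0=x_0$, the delays are $d_{i0}=0$, and all other delays between distinct agents are infinite. There are no hidden links, and each noise group is one agent. Hence (RT) holds vacuously.

Here $D=1$ and the gains do not depend on $k$. Put $z_j=z_{j,0}+z_{j,1}$ and $\hat x(t|i)=\mathbb E[x(t)\mid I_i(t)]$. By (17),

$$
z_0(t)=\hat x(t|0),\qquad z_i(t)=\hat x(t|i)-\hat x(t|0).
$$

For $j=0$, (11) is the centralized Riccati recursion, with gain $L^c(t)$. For a minor agent $i$, the vectors supported on block $i$ form an $A$-invariant subspace that contains $e_i(t)$ and the range of $BE_{i,k}$. On that subspace, (11) is the Riccati recursion for $(A_{ii},B_{ii},Q_{ii},R_{ii})$, with gain $L_i^\ell(t)$. Thus (16) becomes

$$
u_0(t)=-L_0^c(t)\hat x(t|0),\qquad u_i(t)=-L_i^c(t)\hat x(t|0)-L_i^\ell(t)\big(\hat x_i(t|i)-\hat x_i(t|0)\big),
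$$

which is the control law of [1, Theorem 2].

Theorem 1 also covers any pattern of delayed sharing added to this star. Minor agents with $d_{ij}\le1$ may drive each other through their actions and outputs. Minor agents may also be coupled through unmeasured states or dependent noise, provided the resulting clusters satisfy (RT).

### D. Necessity of the round-trip condition

We rule out a class of strategies much wider than (16). Call a set $Y$ of control-free observations *closed* if $\eta_j(s)\in Y$ implies $I_j^{\mathrm s}(s)\subseteq Y$. Each $I_i^{\mathrm s}(t)$ is closed, and so are unions and intersections of closed sets. Thus the common information and the pooled information of any group of agents are closed.

**Definition 1.** An *estimate of order at most $k$* is a random variable

$$
\mathsf P_{Y_1}\mathsf P_{Y_2}\cdots\mathsf P_{Y_m}\zeta,\qquad1\le m\le k,
$$

where $\zeta$ is a coordinate of a primitive vector and $Y_1,\dots,Y_m$ are closed. It is *available* to agent $i$ at time $t$ if $Y_1\subseteq I_i^{\mathrm s}(t)$. A strategy has *order at most $k$* if every $u_i(t)$ is an affine function of such estimates available to agent $i$ at time $t$. The coefficients may depend on all the problem data, including the noise laws.

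**Remark 1.** The strategy (16) has order at most one. Indeed, let $K$ be the cluster of $j$ and let $(l,\tau)$ immediately precede $(j,s)$. By (5), the $K$-block of $e_j(s)$ is

$$
\mathsf P_{I_j^{\mathrm s}(s)}\xi_K(s)-\mathsf P_{I_l^{\mathrm s}(\tau)}\xi_K(s),
$$

where the second term is absent if there is no predecessor.

More generally, suppose each $u_i(t)$ is affine in MMSE estimates of the actual states $x(1),\dots,x(t)$ given closed subsets of $I_i^{\mathrm s}(t)$. Induction on $t$ shows that the strategy has order at most $T-1$. So strategies of certainty-equivalence type have finite order, even if their filters depend on the controls.

**Theorem 2.** On every network that violates (RT), there is a system whose optimal strategy does not have finite order. The system can be chosen so that its primitive variables have a joint density and its process and observation noises are i.i.d. Gaussian with positive definite covariance.

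See Appendices C and D for the proof. Theorems 1 and 2 give the following characterization.

**Corollary 1.** For a network, the following are equivalent.

1. (RT) holds.
2. Every system on the network has an optimal strategy of order at most one whose coefficients do not depend on the noise laws.
3. Every system on the network has an optimal strategy of finite order.

For example, allowing a noisy observation at the major agent of [1] makes $0\to i$ a hidden link with infinite round-trip delay. Separation then fails, even with one minor agent. With one minor agent, adding an uplink of delay one restores it. Symmetric one-step delayed sharing across a hidden link has round-trip delay two, so it fails as well.

### E. The loss from finite order

Let $\kappa$ be the condition number of $M$. For a system with $J(0)>J^*$, define

$$
\varepsilon_k=\inf_{u\text{ of order at most }k}\frac{J(u)-J^*}{J(0)-J^*}.
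$$

Under (RT), $\varepsilon_1=0$.

**Theorem 3.** Fix $k\ge1$ and $\kappa>1$.

(a) On any network, every system with condition number $\kappa$ satisfies

$$
\varepsilon_k\le\mathsf T_k\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2}\le4\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}.\tag{18}
$$

This guarantee is achieved by a strategy whose coefficients do not depend on the noise laws.

(b) On any network that violates (RT), the supremum of $\varepsilon_k$ over systems with condition number $\kappa$, with degenerate noise allowed, equals $\mathsf T_k\big(\frac{\kappa+1}{\kappa-1}\big)^{-2}$.

*Proof.* Part (a) is Chebyshev iteration [16] applied to (8). Let $m_1<m_2$ be the extreme eigenvalues of $M$. The operator $PM$ is self-adjoint on $\mathcal U$, with spectrum in $[m_1,m_2]$. Define

$$
\psi(\lambda)=\mathsf T_k\Big(\frac{m_2+m_1-2\lambda}{m_2-m_1}\Big)\Big/\mathsf T_k\Big(\frac{m_2+m_1}{m_2-m_1}\Big),\qquad q(\lambda)=\frac{1-\psi(\lambda)}\lambda .
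$$

Since $q$ is a polynomial of degree $k-1$, the strategy $u=q(PM)P\chi$ has order at most $k$. Its coefficients depend only on the system matrices.

By (8), $u^*-u=\psi(PM)u^*$. The spectral theorem and (9) give

$$
J(u)-J^*\le\Big(\max_{[m_1,m_2]}\psi^2\Big)\big(J(0)-J^*\big),
$$

which proves the first inequality in (18). The second follows from $\mathsf T_k(x)\ge\frac12\big(x+\sqrt{x^2-1}\big)^k$ for $x\ge1$.

Part (b) is proved in Appendix E. ∎

**Remark 2.** If $A$ is Schur stable, then $\|\Gamma\|\le\sum_{t\ge0}\|A^tB\|$. In that case $\kappa$ is bounded independently of $T$, so the convergence in (18) is uniform in the horizon.

## V. Main Results for Problem 2

In this section, $\mathsf P_Y$ is the LLMS projection, both in (10) and in Definition 1.

### A. Main results

**Theorem 4.** (a) Under Assumptions 1–2 and (RT), the unique best affine strategy is given by (15)–(16), with the same gains (11) and with LLMS innovations. Its cost is $J(0)-V$, where $V$ is computed from these innovations.

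(b) On every network that violates (RT), there are system matrices for which no single finite-order formula with noise-independent coefficients is optimal for all Gaussian laws of the primitive variables.

*Proof.* (a) Lemmas 1–3 hold for both meanings of $\mathsf P_Y$, so the proof of Theorem 1 applies unchanged.

(b) Take the system of Appendix C with $\varphi=\sigma\omega_a$, and vary $\sigma>0$. The matrices stay fixed, all variables are Gaussian, and $\rho$ ranges over $(0,1)$. Put $\alpha'=\bar\theta+\sigma\omega_a$ and $\beta'=\bar\theta+\sigma\omega_b$.

Every primitive coordinate is a fixed linear combination of $c$, $\bar\theta$, $\sigma\omega_a$ and $\sigma\omega_b$. Iterated estimates of $c$ stay in the span of $c$. The estimates of $\bar\theta$, $\sigma\omega_a$, $\sigma\omega_b$ and $\beta'$ given $\alpha'$ are $\rho\alpha'$, $(1-\rho)\alpha'$, $0$ and $\rho\alpha'$, respectively. Symmetric formulas hold given $\beta'$. By Lemma 4 in Appendix C, any fixed finite-order formula for $u_a$ therefore has a coefficient of $\alpha'$ that is polynomial in $\rho$.

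However, solving (22) gives

$$
u_a=\frac{\vartheta(1-\rho)}{1-\vartheta^2\rho^2}\,\alpha',\qquad0<\vartheta<1,
$$

and this coefficient is not a polynomial in $\rho$. ∎

### B. Implementation of the best linear control strategy

Only the filter of Section IV-B changes. It becomes a Kalman filter with sequential updates [2]. Let $m$ be the current LLMS estimate of $(\xi_K(s),\eta_K(s))$ and let $\Sigma$ be its error covariance. With the subscript $j$ selecting the block of $\eta_j(s)$, the update for agent $j$ is

$$
m\leftarrow m+\Sigma_{\cdot j}\Sigma_{jj}^\dagger(\eta_j(s)-m_j),\qquad\Sigma\leftarrow\Sigma-\Sigma_{\cdot j}\Sigma_{jj}^\dagger\Sigma_{j\cdot},
$$

where $\dagger$ denotes the pseudoinverse. The change in the $\xi_K$-block of $m$ is $e_j(s)$. The exact price of restricting to affine strategies is the difference between the MMSE and LLMS values of (12).

## VI. Discussion and Conclusion

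Within the network model of Section II, the separation found in [1] holds for all systems precisely when (RT) holds.

- Under (RT), the observations of each cluster are totally ordered by who knows them. Each innovation then defines its own linear quadratic problem, in which more actuators become available as the innovation spreads.
- Without (RT), two agents can act on dependent private observations while neither knows the other's. Each must then estimate the other's estimates, and this regress need not end.

The negative results concern worst-case data, with dimensions and horizon that may depend on the network. A particular system on a violating network can still separate, for instance because its cost is sparse or some agents have no actuators. We have not characterized these cases, and we have not treated the infinite horizon. The results also do not exclude weaker forms of separation in which actions are nonlinear functions of conditional distributions.

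## Appendix A: Proof of Lemma 1

Let $G$ have the blocks $G_{ij}$ of Assumption 1, with zero blocks on the diagonal, on hidden links, and wherever $d_{ij}>1$. Then $(A-\bar A)x(t)=Gy(t)$. The difference $r=x-\xi$ satisfies $r(1)=0$ and

$$
r(t+1)=\bar Ar(t)+Gy(t)+Bu(t),\qquad\eta_j(t)=y_j(t)-C_{jj}r_j(t).\tag{19}
$$

The $(j,l)$-th blocks of $\bar A$, $G$ and $B$ vanish unless $d_{jl}\le1$. By induction and (1), $r_j(s)$ is a fixed linear function of

$$
\{y_l(\tau),u_l(\tau):\tau<s,\ \tau+d_{jl}\le s\}.\tag{20}
$$

Hence $\eta_j(s)$ is a fixed linear function of $I_j(s)$. If $s+d_{ij}\le t$, then (1) gives $I_j(s)\subseteq I_i(t)$ and $I_j^{\mathrm s}(s)\subseteq I_i^{\mathrm s}(t)$. This proves the first claim.

For the second claim, fix a strategy and use induction on $t$. At $t=1$, we have $y(1)=\eta(1)$.

An entry $y_l(\tau)$ or $u_l(\tau)$ of $I_i(t)$ with $\tau<t$ is a function of $I_l(\tau)$. By the induction hypothesis, it is a function of $I_l^{\mathrm s}(\tau)\subseteq I_i^{\mathrm s}(t)$. The remaining entries are $y_j(t)=\eta_j(t)+C_{jj}r_j(t)$ with $d_{ij}=0$. By (20), $r_j(t)$ is a function of entries already treated. If the strategy is affine, all these maps are affine. ∎

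## Appendix B: Proof of Lemma 2

**(P1)** Within a cluster, the $\Pi_j(s)$ are the successive differences of an increasing chain of projections that starts with the constants. They are therefore mutually orthogonal projections, and their ranges consist of zero-mean variables. Variables in the ranges belonging to different clusters are independent, and hence orthogonal. The claim for $\Pi_\perp$ follows.

**(P2)** If $s+d_{ij}\le t$, then $Y_j(s)\subseteq I_j^{\mathrm s}(s)\subseteq I_i^{\mathrm s}(t)$, which gives the inclusion.

Suppose $s+d_{ij}>t$, and let $\eta_l(\tau)\in I_i^{\mathrm s}(t)$ belong to the cluster of $j$. If $(j,s)\preceq(l,\tau)$, then

$$
s+d_{ij}\le s+d_{lj}+d_{il}\le\tau+d_{il}\le t,
$$

a contradiction. Since the order is total, $\eta_l(\tau)\in Y_j^-(s)$. Hence $I_i^{\mathrm s}(t)\subseteq Y_j^-(s)\cup Z$, where $Z$ collects the control-free observations of all other clusters. For $\zeta$ in the range of $\Pi_j(s)$, (5) gives

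$$
\mathsf P_{Y_j^-(s)\cup Z}\,\zeta=\mathsf P_{Y_j^-(s)}\zeta=0 .
$$

**(P3)** For $t\ge s$, $w(t)$ has zero mean and is independent of $Y_j(s)$.

**(P4)** By (20), $x(s)-\xi(s)$ is linear in variables $y_l(\tau)$ and $u_l(\tau)$ with $\tau<s$. Their coordinates lie in $H_l(\tau)$ by Lemma 1. Since $s+d_{lj}>\tau$, (P2) shows that $\Pi_j(s)$ annihilates them.

**(P5)** It suffices to take $\zeta$ to be a primitive coordinate belonging to one cluster. The projections of the other clusters annihilate it. Since $\mathbb E\zeta=0$, the projections of its own cluster telescope to its projection onto that cluster's observations up to time $T-1$. By (5), this equals its projection onto $\langle\eta(1),\dots,\eta(T-1)\rangle$. The residual $\Pi_\perp\zeta$ is orthogonal to this space, which contains every $H_i(t)$. ∎

## Appendix C: A Family of Systems on Any Network That Violates (RT)

*Choice of agents and times.* Among all pairs $a,b$ in a common cluster with $d_{ab}+d_{ba}\ge2$, choose one joined by a shortest path of adjacent agents $a=i_0,i_1,\dots,i_p=b$. By minimality, every interior agent of this path has round-trip delay one with both $a$ and $b$.

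Since $d_{ab}+d_{ba}\ge2$, there are integers $t_a,t_b\ge3$ with

$$
-d_{ba}<t_a-t_b<d_{ab}.
$$

Hence $y_b(t_b)\notin I_a(t_a)$ and $y_a(t_a)\notin I_b(t_b)$. Both information sets contain the time-$2$ observations of all interior agents. Set $T=\max(t_a,t_b)+1$.

*Construction.* Let $\theta_1,\dots,\theta_p,\omega_a,\omega_b$ be independent standard Gaussian variables. Let $\sigma,\gamma>0$, and let $\varphi$ be a zero-mean, square-integrable function of $\omega_a$. All actions and observations are scalar, and $w=v=0$. The state consists of the following cells.

1. **Source cells.** If a hidden link joins $i_{l-1}$ and $i_l$, fix one such link and put $\theta_l$ in the initial state of its tail. Otherwise the two agents share a noise group, and we put $\theta_l$ in both initial states. Put $\sigma\omega_a$ in $x_a(1)$ and $\sigma\omega_b$ in $x_b(1)$. These cells have zero rows in $A$, so they vanish after time $1$.

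2. **Output registers.** Each agent on the path has a shift register, initially zero, and observes its last cell. The first cell is fed from the source cells. At time $2$ it holds $\theta_1+\sigma\omega_a$ at agent $a$, $\theta_p+\sigma\omega_b$ at agent $b$, and $\theta_l-\theta_{l+1}$ at the interior agent $i_l$. The register lengths are $t_a-1$, $t_b-1$ and $1$, respectively.

3. **Cost cells.** Agent $a$ has an unobserved cell that holds $\varphi$ at all times. Agents $a$ and $b$ feed their actions into unobserved shift registers, so that $u_a:=u_a(t_a)$ and $u_b:=u_b(t_b)$ are coordinates of $x(T)$.

Agents off the path have a zero scalar state and zero matrices. The matrix $B$ is block diagonal, and the off-diagonal blocks of $A$ lie on hidden links. Thus Assumptions 1–2 hold, and $\eta=y$. Choose $Q=0$, $R=I$, and $Q_T$ so that

$$
J=\mathbb E\Big[\sum_{i,t}u_i(t)^2+\gamma(u_a+u_b-\varphi)^2\Big].\tag{21}
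$$

The eigenvalues of $M$ are $1$ and $1+2\gamma$.

*Information.* The only nonzero observations are $c=(\theta_l-\theta_{l+1})_{1\le l<p}$, $y_a(t_a)$ and $y_b(t_b)$. Let $\bar\theta=\frac1p\sum_l\theta_l$. Each $\theta_l-\bar\theta$ is linear in $c$, and $c$ is independent of $(\bar\theta,\omega_a,\omega_b)$.

Let $\alpha$ and $\beta$ be $\bar\theta+\sigma\omega_a$ and $\bar\theta+\sigma\omega_b$, normalized to unit variance. Then $I_a^{\mathrm s}(t_a)$ is equivalent to $(c,\alpha)$, and $I_b^{\mathrm s}(t_b)$ is equivalent to $(c,\beta)$. Moreover,

$$
\mathbb E[\alpha\beta]=\rho:=\frac1{1+p\sigma^2},\qquad\mathbb E[\alpha\omega_a]=\sqrt{1-\rho},\qquad\mathbb E[\beta\omega_a]=0 .
$$

Let $P_a$ and $P_b$ be the conditional expectations given these two information sets, and put $\vartheta=\gamma/(1+\gamma)$. By (8), the optimal strategy sets all other actions to zero and is characterized by

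$$
u_a+\vartheta P_au_b=\vartheta P_a\varphi,\qquad u_b+\vartheta P_bu_a=\vartheta P_b\varphi.\tag{22}
$$

Write $\mathbb E_\alpha$, $\mathbb E_\beta$ and $\mathbb E_{\alpha\beta}$ for conditioning on the indicated variables.

**Lemma 4.** Let $\zeta$ be a zero-mean, square-integrable function of $(\bar\theta,\omega_a,\omega_b)$. Let $Y_1,\dots,Y_m$ be closed, with $Y_1\subseteq I_a^{\mathrm s}(t_a)$. Then $\mathsf P_{Y_1}\cdots\mathsf P_{Y_m}\zeta$ is either zero or an alternating product $\mathbb E_\alpha\mathbb E_\beta\cdots\zeta$ with at most $m$ factors. The same holds with $(a,\alpha)$ and $(b,\beta)$ interchanged.

*Proof.* A closed set that contains $y_a(t_a)$ or $y_b(t_b)$ contains all of $c$. So, on functions of $(\bar\theta,\omega_a,\omega_b)$, each $\mathsf P_{Y_l}$ acts as $\mathbb E$, $\mathbb E_\alpha$, $\mathbb E_\beta$ or $\mathbb E_{\alpha\beta}$.

If a factor $\mathbb E$ occurs, the product is zero. Otherwise the leftmost factor is $\mathbb E_\alpha$. Working from the left, each $\mathbb E_{\alpha\beta}$ is absorbed by its left neighbor through the tower property. Removing repeated factors leaves an alternating product. ∎

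## Appendix D: Proof of Theorem 2

Take the system of Appendix C with $\varphi=\exp(\omega_a-\frac12)-1$. To every coordinate of $x(1)$, $w(t)$ and $v(t)$, add $\delta>0$ times a new independent standard Gaussian variable. The primitive variables now have a joint density, and $w(t)$ and $v(t)$ have covariance $\delta^2I$.

Let $\mathcal H$ be the finite-dimensional span of all the Gaussian variables, and let $\mathcal L=\mathbb R\oplus\mathcal H$. The cost cells do not affect the observations, so all observations lie in $\mathcal H$. In this appendix, $P_a$ and $P_b$ refer to the perturbed system. On $\mathcal H$, they are the orthogonal projections onto the spans $\mathcal H_a$ and $\mathcal H_b$ of the respective observations. The restriction of $W=P_aP_b$ to $\mathcal H_a$ is self-adjoint, with spectrum in $[0,1]$.

*Step 1: for small $\delta$, this restriction has an eigenvector $\zeta_*$ with eigenvalue $\lambda\in(0,1)$ and $\mathbb E[\omega_a\zeta_*]\ne0$.*

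It suffices to show that $(W-W^2)P_a\omega_a\ne0$. In the unperturbed system, this vector is

$$
(\rho^2-\rho^4)\sqrt{1-\rho}\,\alpha\ne0 .
$$

Each perturbed observation is its unperturbed value plus $\delta$ times a fixed linear function of the new variables. These functions are linearly independent, because each contains its own observation noise. Divide by $\delta$ those observations whose unperturbed value is zero.

As $\delta\to0$, the rescaled observations converge to a linearly independent family. It consists of the nonzero unperturbed observations and of variables orthogonal to all the original ones. Hence $P_a$ and $P_b$ converge on $\mathcal H$ to projections that agree with the unperturbed ones on the original variables. The claim follows by continuity. Fix such a $\delta$.

*Step 2: an equation for the optimal action.*

The perturbation changes $\varphi$ in (21) only by an element of $\mathcal H$. Therefore (22) holds modulo $\mathcal L$. Eliminating $u_b$ gives

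$$
u_a-\vartheta^2Wu_a\equiv\vartheta P_a\varphi-\vartheta^2W\varphi\pmod{\mathcal L}.\tag{23}
$$

For $\zeta\in\mathcal H$, let $\mathsf e(\zeta)=\exp(\zeta-\frac12\mathbb E\zeta^2)$. For any set $Y$ of observations, $\zeta-\mathsf P_Y\zeta$ is Gaussian and independent of $Y$. It follows that

$$
\mathsf P_Y\,\mathsf e(\zeta)=\mathsf e(\mathsf P_Y\zeta).
$$

Suppose the optimal strategy has finite order. Every primitive coordinate lies in $\mathcal L$ or in $\mathsf e(\omega_a)+\mathcal L$. So, modulo $\mathcal L$, $u_a$ is a finite linear combination of variables $\mathsf e(\zeta)$ with $\zeta\in\mathcal H_a$.

*Step 3: contradiction.*

The variables $\mathsf e(\zeta)$, $\zeta\ne0$, are linearly independent modulo $\mathcal L$. Indeed, an almost sure relation among them holds everywhere by continuity. Restricting it to a generic line gives a relation between an affine function and exponentials with distinct nonzero rates, which must be trivial.

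We can therefore define a linear functional $\Psi$ on the algebraic span of $\mathcal L$ and these exponentials by setting $\Psi=0$ on $\mathcal L$ and

$$
\Psi(\mathsf e(\zeta))=\begin{cases}\vartheta^{-2m}&\text{if }\mathbb E[\zeta\zeta_*]=\lambda^m\,\mathbb E[\omega_a\zeta_*]\text{ for some }m\in\mathbb Z,\\0&\text{otherwise.}\end{cases}
$$

For $\zeta\in\mathcal H_a$, we have $\mathbb E[(W\zeta)\zeta_*]=\lambda\,\mathbb E[\zeta\zeta_*]$. Hence $\Psi(W\mathsf e(\zeta))=\vartheta^{-2}\Psi(\mathsf e(\zeta))$, and $\Psi$ annihilates the left side of (23).

On the right side, $\Psi(P_a\varphi)=1$, while $\Psi(W\varphi)$ is $0$ or $\vartheta^{-2m}$ for some integer $m$. Thus $\vartheta=0$ or $\vartheta=\vartheta^{2-2m}$. Both are impossible, since $0<\vartheta<1$ and $2-2m$ is even. ∎

## Appendix E: Proof of Theorem 3(b)

Let $h_m$ be the Hermite polynomials, orthonormal for the standard Gaussian law. We use Mehler's identity [19]: if $\zeta,\zeta'$ are jointly Gaussian and standard, with correlation $\varrho$, then

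$$
\mathbb E[h_m(\zeta)\mid\zeta']=\varrho^mh_m(\zeta').
$$

Take the unperturbed system of Appendix C with $\gamma=(\kappa-1)/2$ and $\varphi=\sum_{m\ge2}f_mh_m(\omega_a)$, a finite sum. Put $\tilde f_m=f_m(1-\rho)^{m/2}$. Then

$$
\mathbb E_\alpha\varphi=\sum_m\tilde f_mh_m(\alpha),\qquad\mathbb E_\beta\varphi=0 .
$$

*Step 1: reduction to polynomials.*

Consider a strategy of order at most $k$. Iterated estimates of the Gaussian coordinates are linear in the Gaussian variables. They and the constants are orthogonal to $\varphi$ and to all its iterated estimates. By (7), deleting them cannot increase the cost. Neither can setting the actions other than $u_a,u_b$ to zero.

By Lemma 4 and Mehler's identity, what remains has the form

$$
\begin{aligned}
u_a&=\sum_m\tilde f_m\,\frac{q(\rho^m)+q(-\rho^m)}2\,h_m(\alpha),\\
u_b&=\sum_m\tilde f_m\,\frac{q(\rho^m)-q(-\rho^m)}2\,h_m(\beta),
\end{aligned}\tag{24}
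$$

where $q$ is a polynomial of degree at most $k-1$.

Let $\lambda(x)=1+\gamma+\gamma x$. Substitution shows that (24) with $q=\gamma/\lambda$ solves (22), so it gives the optimal strategy. Let $\mu$ be the measure with mass $\tilde f_m^2/2$ at each of the points $\pm\rho^m$. By (9),

$$
J(u)-J^*=\int\lambda\Big(q-\frac\gamma\lambda\Big)^2d\mu=\gamma^2\int\frac{\psi^2}\lambda\,d\mu,\qquad\psi=1-\frac{\lambda q}\gamma .
$$

The polynomial $\psi$ has degree at most $k$. It equals $1$ at the zero $x_*=-\frac{\kappa+1}{\kappa-1}$ of $\lambda$. The strategy $u=0$ corresponds to $\psi\equiv1$. Therefore

$$
\varepsilon_k\ge\Phi(\mu):=\min_{\deg\psi\le k,\ \psi(x_*)=1}\frac{\int\psi^2\lambda^{-1}d\mu}{\int\lambda^{-1}d\mu}.\tag{25}
$$

*Step 2: the extremal measure* (cf. [17]).

Let $x_l=\cos(l\pi/k)$ for $0\le l\le k$. Let $\varpi(x)=\prod_l(x-x_l)$, and let $\ell_0,\dots,\ell_k$ be the Lagrange basis for these nodes. The measure $\mu_0$ with mass $1/|\varpi'(x_l)|$ at $x_l$ is symmetric about zero. We have

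$$
\ell_l(x_*)=\frac{\varpi(x_*)}{(x_*-x_l)\,\varpi'(x_l)},\qquad\lambda(x_l)=\gamma(x_l-x_*).
$$

So the masses of $\lambda^{-1}d\mu_0$ are proportional to $|\ell_l(x_*)|$.

Put $\Lambda=\sum_l|\ell_l(x_*)|$. For any $\psi$ allowed in (25), interpolation and the Cauchy–Schwarz inequality give

$$
1=\Big(\sum_l\ell_l(x_*)\psi(x_l)\Big)^2\le\Lambda\sum_l|\ell_l(x_*)|\,\psi(x_l)^2 .
$$

Hence $\Phi(\mu_0)\ge\Lambda^{-2}$. The numbers $\ell_l(x_*)$ alternate in sign, and $\mathsf T_k(x_l)=(-1)^l$. Interpolating $\mathsf T_k$ therefore gives

$$
\Lambda=|\mathsf T_k(x_*)|=\mathsf T_k\Big(\frac{\kappa+1}{\kappa-1}\Big).
$$

*Step 3: approximation.*

Let $\sigma\to0$, so that $\rho\to1$. For the nonnegative nodes $x_l$, choose distinct integers $m_l\ge2$, depending on $\rho$, with $\rho^{m_l}\to x_l$. Choose the coefficients of $\varphi$ so that

$$
\tilde f_{m_l}^2=\mu_0(\{x_l,-x_l\})
$$

and all other coefficients vanish. Then $\mu\to\mu_0$ weakly on $[-1,1]$, while $M$ is unchanged.

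Since $\mu_0$ has $k+1$ atoms, the quadratic form $\int\psi^2\lambda^{-1}d\mu_0$ is positive definite on polynomials of degree at most $k$. The minimum in (25) is therefore continuous at $\mu_0$, and

$$
\liminf_{\sigma\to0}\varepsilon_k\ge\mathsf T_k\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2}.
$$

Together with part (a), this proves part (b). ∎
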